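# Sampling, Transmission and Information Freshness over Memoryless Multicast Erasure Channels: A Near-Tight $\epsilon^{-2}$ Law for Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted generate-at-will system in which one sampler-transmitter pair multicasts updates to $N$ monitors under separate average sampling- and transmission-rate constraints. Erasures are i.i.d. over time and may be arbitrarily correlated across monitors. Feedback is instantaneous, and the objective is the weighted average age of information. We show that the dimension of this control problem is governed by the required accuracy rather than by $N$. Acknowledgments from a fixed set of $O(\epsilon^{-2}\log^2(2/\epsilon))$ monitors suffice for a policy that meets both constraints and is within a factor $1+\epsilon$ of the full-feedback optimum, with an absolute implied constant. The policy comes from a linear program whose size is bounded in terms of $\epsilon$, the two budgets and the smallest success probability only. Conversely, for some channels and budgets, every $(1+\epsilon)$-optimal policy needs $\Omega(\epsilon^{-2})$ feedback bits per transmission, even if all acknowledgments are compressed jointly. On the same family of channels, an exactly optimal controller needs $2^{\Omega(N)}$ states. Our main tool is a sparsification theorem. If the success probabilities occupy $\kappa$ dyadic intervals, then $O(\kappa/\epsilon^2)$ reweighted monitors reproduce the expected average age to within a factor $1\pm\epsilon$, simultaneously for every causal policy and every horizon. This size is optimal in the worst case.

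## I. Introduction

A status update is often needed in many places at once. A roadside unit informs all nearby vehicles, and a factory sensor informs a fleet of robots. The age of information measures how stale each recipient's knowledge is [1]. Keeping it small takes two different resources, one for acquiring samples and one for transmitting them.

Banerjee and Ulukus [2] constrained these resources separately for one monitor behind an erasure channel. They proved that it is optimal to randomize among at most three $(W,R)$ policies, each given by a waiting threshold and a replacement threshold. Related threshold structures appear in [3], [4], and delayed feedback is treated in [5]. The authors of [2] name multiple monitors as an extension in which the curse of dimensionality hinders dynamic programming.

With $N$ monitors, two quantities grow. The state holds $N$ ages, so a truncated Markov decision process (MDP) has exponentially many states. In addition, every transmission produces $N$ acknowledgments (ACKs). The decision to idle, retransmit or resample may depend on all of them, since it matters whether the monitors that missed this packet also missed earlier ones. We ask how much of this growth is unavoidable.

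One line of work on multicast age evaluates and tunes specific stopping rules, such as waiting for the earliest $k$ ACKs, a priority group or a deadline [6]–[9]. These works do not compare against all causal policies under sampling and transmission budgets. The work in [10] formulates rateless multicast as an MDP and compares an optimal policy with a suboptimal one by simulation. A second line studies how missing or imperfect feedback affects the age on unicast links [11]–[13]. Collecting feedback from a few representative receivers is an established engineering practice [14], [15], but we know of no age guarantee for it. To our knowledge, no earlier result gives a $(1+\epsilon)$-optimal policy for the multicast version of [2] with feedback or state size independent of $N$.

We first show that a small reweighted set of monitors, which we call a *panel*, has nearly the same average age as the whole population under every causal policy. We determine the optimal panel size up to a constant (Theorems 1 and 2). For the rate-constrained problem, we then remove the dependence of the panel size on the channel and construct a $(1+\epsilon)$-optimal policy (Theorems 3 and 4). Finally, we prove that order $\epsilon^{-2}$ feedback bits are necessary in the worst case (Theorem 5). The feedback bounds match up to a constant when the success probabilities are within a bounded ratio, and up to $\log^2(2/\epsilon)$ in general.

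Several ideas come from other areas. Preserving a family of objectives by a reweighted sample is the idea behind cut sparsifiers [16] and coresets [17]. Here the family is indexed by policies that can watch the sampled monitors and react to them. The quadratic identity in Appendix C follows the potential-function method for queueing networks [18]. Our converse adapts the idea of the one-way lower bound for the gap Hamming problem [19], [20].

## II. System Model and Problem Formulation

At the start of slot $t\ge1$, the controller selects $a_s(t),a_r(t)\in\{0,1\}$. If $a_s(t)=1$, a fresh packet with timestamp $t$ replaces the stored packet. If $a_r(t)=1$, the stored packet is multicast during the slot. A packet stays stored until it is replaced. Initially, the transmitter and all monitors hold a packet with timestamp $0$.

The $k$th transmission has a reception vector $Z_k\in\{0,1\}^N$, where $Z_{k,i}=1$ if monitor $i$ receives it. These vectors are i.i.d. with a known law, and $q_i=\mathbb P(Z_{k,i}=1)>0$. Their coordinates may be arbitrarily dependent. Equivalently, one i.i.d. vector can be attached to each slot, and we use this description when comparing sample paths.

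Let $v_i(t)$ be the age of monitor $i$ at the start of slot $t$. Let $v_0(t)$ be the age of the stored packet after the sampling decision. Then $0\le v_0(t)\le v_i(t)$, $v_i(1)=1$, and

$$
v_i(t+1)=\begin{cases}v_0(t)+1,&\text{if monitor } i \text{ receives a packet in slot } t,\\ v_i(t)+1,&\text{otherwise.}\end{cases}\tag{1}
$$

Under a *causal policy*, the actions in slot $t$ are functions of $t$, a random seed independent of the channel, and the reception vectors of earlier transmissions. Let $\Pi$ be the set of these policies. For weights $w_i>0$ summing to one, define

$$
\Delta_i(\pi;T)=\frac1T\sum_{t=1}^T\mathbb E_\pi[v_i(t)],\qquad \Delta(\pi;T)=\sum_{i=1}^Nw_i\Delta_i(\pi;T).\tag{2}
$$

Let $\nu_s(\pi;T)$ and $\nu_r(\pi;T)$ be the expected time averages of $a_s$ and $a_r$. Omitting $T$ denotes the limit superior as $T\to\infty$. For budgets $f_s,f_r\in(0,1]$, our problem is

$$
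\Delta^*=\inf_{\pi\in\Pi}\ \Delta(\pi)\quad\text{s.t.}\quad \nu_s(\pi)\le f_s,\quad \nu_r(\pi)\le f_r.\tag{3}
$$

For $N=1$, this is the problem of [2]. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## III. Policy Design

We begin with a reduction that does not involve the budgets. For a nonnegative weight vector $w'$, we call its support the panel and write $\Delta'(\pi;T)=\sum_iw_i'\Delta_i(\pi;T)$. We call $w'$ an *$\epsilon$-sparsifier* if

$$
|\Delta'(\pi;T)-\Delta(\pi;T)|\le\epsilon\,\Delta(\pi;T)\qquad\text{for all }\pi\in\Pi,\ T\ge1.\tag{4}
$$

Partition the monitors into the classes $\{i:2^{-j}<q_i\le2^{1-j}\}$, $j\ge1$. Let $\kappa\le2+\log_2(q_{\max}/q_{\min})$ be the number of nonempty classes. From each such class, of total weight $W$, draw $n$ monitors independently with probabilities $w_i/W$, and give each draw the weight $W/n$. This rule does not use the correlations between monitors.

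**Theorem 1.** *Let $0<\epsilon,p<1$. If $n\ge C\epsilon^{-2}$, some outcome of this rule is an $\epsilon$-sparsifier. Hence one exists with $O(\kappa/\epsilon^2)$ monitors. If $n\ge C\epsilon^{-2}\log(2\kappa/p)$, the outcome is an $\epsilon$-sparsifier with probability at least $1-p$. In both cases, (4) holds for each class separately.*

Appendix A contains the proof. The difficulty is that a policy can wait until the panel is unrepresentative and then stay silent for a long time. Lemma 2 shows that causality limits the effect of this behavior. The next result shows that neither factor in the panel size can be improved.

**Theorem 2.** *For every $\kappa\ge1$ and $0<\epsilon\le1/6000$, there is a system with independent erasures and $\kappa$ nonempty classes in which every $\epsilon$-sparsifier has at least $c\kappa/\epsilon^2$ monitors.*

A sparsifier allows any policy to be run with feedback from the panel alone.

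**Corollary 1.** *Let $w'$ be an $\epsilon$-sparsifier with $\epsilon<1$. For every $\pi\in\Pi$, there is a policy $\hat\pi$ that uses only the ACKs of the panel, whose action sequence has the same law as that of $\pi$, and for which*

$$
\Delta(\hat\pi;T)\le\frac{1+\epsilon}{1-\epsilon}\,\Delta(\pi;T)\qquad\text{for all }T.
$$

*If $\pi$ uses its feedback with a fixed delay, so does $\hat\pi$.*

Both statements are proved in Appendix B. Since the law of the actions is preserved, Corollary 1 also covers peak and token-bucket constraints.

For problem (3), it is enough to preserve the age of policies that never stay inactive for long. We call a policy *$\delta$-forced* if it operates as follows. In each slot, it first chooses intended actions from the past. Two fresh independent coins then force sampling with probability $\delta f_s$ and transmission with probability $\delta f_r$. An action is executed if it is intended or forced. Define

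$$
\lambda_i=\frac1{f_s}+\frac1{q_if_r},\qquad L=\sum_iw_i\lambda_i.\tag{5}
$$

**Theorem 3.** *Let $0<\delta\le1/2$. There is a vector $w'$ with a panel of at most $C\delta^{-2}\min\{\kappa,\log^2(1/\delta)\}$ monitors such that the following holds for all budgets. We have $\sum_iw_i'\lambda_i\le3L$, and every $\delta$-forced policy satisfies, for all $T$,*

$$
|\Delta'(\pi;T)-\Delta(\pi;T)|\le18\,\delta\,\big(\Delta(\pi;T)+L\big).\tag{6}
$$

*A random rule that uses only the $w_i$ and $q_i$ achieves these inequalities with probability at least $9/10$, with at most $C\delta^{-2}\log^2(1/\delta)$ monitors.*

We prove this in Appendix C.

We now construct the policy. Let $M$ be the size of this panel, and set

$$
\eta=\min\{f_s,q_{\min}f_r\},\qquad H=\lceil\delta^{-3}\eta^{-1}\rceil.
$$

The state $\xi\in\{1,\dots,H\}^{M+1}$ lists the ages of the stored packet and of the panel members at the start of a slot, each capped at $H$. For intended actions $a=(a_s,a_r)$, let $P(\xi'|\xi,a)$ be the transition law given by (1), the two coins and the joint reception law of the panel. Consider the occupation-measure linear program (LP) [21]

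$$
\begin{aligned}
\min_{x\ge0}\quad&\sum_{\xi,a}x(\xi,a)\sum_{i:\,w_i'>0}w_i'\xi_i\\
\text{s.t.}\quad&\sum_ax(\xi',a)=\sum_{\xi,a}x(\xi,a)P(\xi'|\xi,a)\ \ \forall\xi',\qquad\sum_{\xi,a}x(\xi,a)=1,\\
&\sum_{\xi,a}x(\xi,a)\max\{a_s,\delta f_s\}\le f_s,\qquad\sum_{\xi,a}x(\xi,a)\max\{a_r,\delta f_r\}\le f_r.
\end{aligned}\tag{7}
$$

An optimal $x$ defines a stationary $\delta$-forced policy. In state $\xi$, it intends $a$ with probability proportional to $x(\xi,a)$, and it chooses arbitrarily if $\xi$ has zero mass.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every channel law, all weights, all budgets and $0<\epsilon\le1$. Take $\delta=c\epsilon$ and $w'$ from Theorem 3. Then (7) is feasible, and the resulting policy $\pi_\epsilon$ satisfies both constraints in (3), in expectation and almost surely. Moreover,*

$$
\Delta(\pi_\epsilon)\le(1+\epsilon)\Delta^*.
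$$

*The policy uses the ACKs of $M=O\big(\epsilon^{-2}\min\{\kappa,\log^2(2/\epsilon)\}\big)$ monitors. The LP has $4H^{M+1}$ variables, where $H=O(\epsilon^{-3}/\eta)$.*

The proof is in Appendix D.

**Remark 1.** We have not optimized the constants, and they are large. Our proof gives $C=10^{10}$ in the first part of Theorem 1. The LP is also exponential in $M$. The theorems therefore describe how the problem scales, and they do not yet give a practical design.

## IV. Feedback and Memory Requirements

A fixed panel is a crude way to compress feedback, so we allow much more in the converse. In a *$b$-bit policy*, an aggregator sees the entire reception vector after each transmission. From this vector, the seed and its earlier messages, it computes a message with at most $2^b$ possible values. The actions may depend on the time, the seed and all past messages.

This class includes adaptive polling of $b$ monitors. It also includes every controller with $2^b$ internal states that reads all $N$ ACKs, since its updated state can serve as the message.

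**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every even $N$, there is a system with $N$ equally weighted monitors, correlated erasures with all $q_i=0.998$, and budgets $f_s=f_r\in[1/3,1]$, in which every feasible $b$-bit policy with $b\le cN$ satisfies*

$$
\Delta(\pi)\ge\Big(1+\frac c{\sqrt N}\Big)\Delta^*.
$$

Appendix E gives the construction.

For small $\epsilon$, take $N$ to be the largest even integer below $(c/\epsilon)^2$. Every $(1+\epsilon)$-optimal policy then needs $\Omega(\epsilon^{-2})$ bits per transmission. Here $\kappa=1$, so Theorem 4 matches this with $O(\epsilon^{-2})$ one-bit ACKs. On these systems, the smallest $(1+\epsilon)$-optimal controller has between $2^{\Omega(\epsilon^{-2})}$ and $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ states.

Theorem 5 also shows that an exactly optimal controller may need $2^{\Omega(N)}$ states. Hence no extension of the $(W,R)$ policies that keeps a fixed number of counters, each of range polynomial in $N$, is optimal for all multicast channels.

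## V. Conclusion

For multicast erasure channels that are i.i.d. over time, the tradeoff among sampling, transmission and average age can be attained within a factor $1+\epsilon$ using roughly $\epsilon^{-2}$ ACKs per transmission, whatever the number of monitors. In the worst case, this much feedback is necessary, and exact optimality requires exponentially many controller states. It remains open whether the factor $\log^2(2/\epsilon)$ is needed when the success probabilities are widely spread, and whether similar results hold for channels with memory.

## Appendix A: Proof of Theorem 1

We use the following standard facts throughout the appendices [22]–[24]. Here $\sigma_r,\sigma_r'$ are independent uniform signs, and $\|\cdot\|$ is any seminorm on a finite-dimensional space.

- *Symmetrization.* For i.i.d. $I_r$, a bounded class of functions $g$ and $p\ge1$, we have $\mathbb E\sup_g|\sum_r(g(I_r)-\mathbb Eg(I_r))|^p\le2^p\,\mathbb E\sup_g|\sum_r\sigma_rg(I_r)|^p$.
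- *Khintchine.* $\mathbb E(\sum_r\sigma_rb_r)^4\le3\|b\|_2^4$ and $\mathbb E|\sum_r\sigma_rb_r|\ge\|b\|_2/\sqrt3$.
- *Contraction.* $\mathbb E\|\sum_r\sigma_rb_rx_r\|\le\max_r|b_r|\,\mathbb E\|\sum_r\sigma_rx_r\|$.
- *Decoupling.* $\mathbb E\|\sum_{r\ne r'}\sigma_r\sigma_{r'}x_{rr'}\|\le4\,\mathbb E\|\sum_{r\ne r'}\sigma_r\sigma'_{r'}x_{rr'}\|$.
- *McDiarmid.* Suppose that changing one of $n$ independent arguments changes a function by at most $B/n$. Then it exceeds its mean by $x$ with probability at most $e^{-2nx^2/B^2}$.

Fix $\pi$ and $T$. We may assume that $\pi$ samples and transmits in every slot after $T$. For $1\le s\le t$, let $\chi(s,t)$ count the transmissions before slot $t$ whose timestamp is at least $s$. This count is nonincreasing in $s$ and nondecreasing in $t$, and $\chi(t,t)=0$. A packet cannot be sent before it is sampled, so

$$
\chi(s,t)\ge\chi(s,r)+\chi(r,t),\qquad s\le r\le t.\tag{8}
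$$

Let $k(s)$ be the index of the first transmission with timestamp at least $s$, and put $Z^{(s)}=(Z_{k(s)},Z_{k(s)+1},\dots)$. The event $\{k(s)=k\}$ is determined by the seed and $Z_1,\dots,Z_{k-1}$. On this event, so is the history before slot $s$. Hence $Z^{(s)}$ has the law of $Z=(Z_1,Z_2,\dots)$ and is independent of that history.

Let $\tau_i(Z)=\min\{k:Z_{k,i}=1\}$. The age $v_i(t)$ counts the $s\in\{1,\dots,t\}$ for which monitor $i$ holds no timestamp of $s$ or later. Since transmitted timestamps are nondecreasing,

$$
v_i(t)=\sum_{s=1}^t\mathbf 1\{\tau_i(Z^{(s)})>\chi(s,t)\}.\tag{9}
$$

For an integer $m\ge1$, define

$$
\mathcal P_m=\{(s,t):1\le s\le t\le T,\ \chi(s,t)<m\},\qquad A(m)=\mathbb E|\mathcal P_m|.
$$

**Lemma 1.** *For integers $\ell,m\ge1$, we have $A(\ell m)\le(2\ell+1)A(m)$.*

**Proof:** Put $s_1=1$ and $s_{j+1}=\min\{t:\chi(s_j,t)\ge m\}$. These points divide $\{1,\dots,T\}$ into blocks $[s_j,s_{j+1})\cap[1,T]$ of lengths $b_j$. Every pair inside one block belongs to $\mathcal P_m$, so $|\mathcal P_m|\ge\sum_jb_j(b_j+1)/2$. By (8), a pair whose block indices differ by more than $\ell$ has $\chi(s,t)\ge\ell m$. Thus

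$$
|\mathcal P_{\ell m}|\le\sum_j\frac{b_j(b_j+1)}2+\sum_{h=1}^{\ell}\sum_jb_jb_{j+h}\le|\mathcal P_m|+\ell\sum_jb_j^2\le(2\ell+1)|\mathcal P_m|.\qquad\blacksquare
$$

**Lemma 2.** *For every measurable set $\mathcal E$ of reception sequences,*

$$
\mathbb E\sum_{(s,t)\in\mathcal P_m}\mathbf 1\{Z^{(s)}\in\mathcal E\}\le2\sqrt{\mathbb P(Z\in\mathcal E)}\,A(m).
$$

*Consequently, $\mathbb E\sum_{(s,t)\in\mathcal P_m}F(Z^{(s)})\le4\|F\|_4A(m)$ for measurable $F\ge0$, where $\|F\|_4=(\mathbb EF(Z)^4)^{1/4}$.*

**Proof:** For each $t$, the $s$ with $(s,t)\in\mathcal P_m$ form an interval $(t-X(t),t]$. Its left endpoint is nondecreasing in $t$. The length $X(t)$ is determined before slot $t$, and $A(m)=\mathbb E\sum_{t\le T}X(t)$.

For $(s,t)\in\mathcal P_m$, put $d=s-t+X(t)\ge1$. Monotonicity of the left endpoint gives $d\le X(s)$. Fix $\theta>0$. For each $t$, at most $\theta X(t)$ pairs have $d\le\theta X(t)$. Every other pair satisfies

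$$
t-s+1\le X(t)<d/\theta\le X(s)/\theta,
$$

so each $s$ belongs to at most $X(s)/\theta$ such pairs. The sum in the lemma is therefore at most

$$
\theta\sum_tX(t)+\frac1\theta\sum_sX(s)\mathbf 1\{Z^{(s)}\in\mathcal E\}.
$$

Since $X(s)$ and $Z^{(s)}$ are independent, this has expectation $(\theta+\mathbb P(Z\in\mathcal E)/\theta)A(m)$. Optimizing $\theta$ proves the first claim. For the second, integrate the first over the sets $\{F>x\}$ and use $\sqrt{\mathbb P(F>x)}\le\min\{1,\|F\|_4^2/x^2\}$. $\blacksquare$

**Lemma 3.** *If $q_i\le2/m$, then $A(m)\le130\,T\Delta_i(\pi;T)$.*

**Proof:** Let $m'=\lceil m/32\rceil$. Then $\mathbb P(\tau_i<m')\le q_i(m'-1)\le1/16$. Every pair in $\mathcal P_{m'}$ with $\tau_i(Z^{(s)})\ge m'$ contributes to (9). Lemma 2 therefore gives $T\Delta_i\ge A(m')/2$, and Lemma 1 gives $A(m)\le65A(m')$. $\blacksquare$

**Proof of Theorem 1:** Fix a class $\mathcal C$ of weight $W$, with $1/m<q_i\le2/m$ for $i\in\mathcal C$. Let $I_1,\dots,I_n$ be its draws. For $\ell\ge0$, define

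$$
F_\ell(Z)=\sup_{u\ge\ell m}\Big|\frac1n\sum_{r=1}^n\mathbf 1\{\tau_{I_r}>u\}-\sum_{i\in\mathcal C}\frac{w_i}W\mathbf 1\{\tau_i>u\}\Big|,\qquad D=\sum_{\ell\ge0}(2\ell+3)\|F_\ell\|_4.
$$

The norms are taken over $Z$ with the draws fixed, so $D$ depends on neither $\pi$ nor $T$. Group the pairs in (9) according to $\ell m\le\chi(s,t)<(\ell+1)m$. Lemmas 2, 1 and 3, in this order, give

$$
\Big|\sum_{i\in\mathcal C}(w_i'-w_i)\Delta_i\Big|\le\frac{4W}T\sum_{\ell\ge0}\|F_\ell\|_4A((\ell+1)m)\le\frac{4WDA(m)}T\le520\,D\sum_{i\in\mathcal C}w_i\Delta_i.\tag{10}
$$

It remains to bound $D$. Condition on $Z$ and symmetrize. The sets $\{r:\tau_{I_r}>u\}$ for $u\ge\ell m$ are nested. The symmetrized sums are therefore partial sums of a simple random walk with $Q=|\{r:\tau_{I_r}>\ell m\}|$ steps. Averaging also over $Z$, we have $\mathbb EQ^2\le n\,\mathbb EQ\le n^2e^{-\ell}$. Doob's $L^4$ inequality and Khintchine's inequality yield

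$$
\mathbb EF_\ell^4\le2^4\,(4/3)^4\cdot3\,n^{-4}\,\mathbb EQ^2\le256\,e^{-\ell}n^{-2}.
$$

Since $\sum_\ell(2\ell+3)e^{-\ell/4}<46$, Jensen's inequality gives $\mathbb ED\le184/\sqrt n$. In each class, choose an outcome with $D\le\mathbb ED$. By (10), this proves the first claim for $n\ge10^{10}\epsilon^{-2}$.

Changing one draw changes $\|F_\ell\|_4$ by at most $(2e^{-\ell})^{1/4}/n$, and hence changes $D$ by at most $55/n$. McDiarmid's inequality and a union bound over the classes prove the second claim. $\blacksquare$

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2:** Let $n=\lfloor(6000\epsilon)^{-2}\rfloor$. For $j=1,\dots,\kappa$, group $j$ has $n$ monitors with success probability $2^{-j}$. They share equally a total weight $W_j$ proportional to $2^{-j/2}$. All erasures are independent. Let $w'$ be an $\epsilon$-sparsifier, and put $e=w'-w$.

Fix $j$, put $m=2^j$, and take $T=2mP$ for a large integer $P$. Every transmission below carries a fresh sample. Let $\mathcal E$ be an event determined by $Z_1,\dots,Z_m$. Policy $\pi_{\mathcal E}$ first transmits in slots $P,2P,\dots,mP$. It then continues with period $P$ if $\mathcal E$ occurs, and it transmits in every slot otherwise.

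Let $\Theta_i^u$ be the length of the run of losses of monitor $i$ that ends at transmission $u$, with $\Theta_i^0=0$. Under periodic transmission, the age in slot $uP+r$ is $P\Theta_i^u+r$ for $1\le r\le P$. Define

$$
\alpha_i=\sum_{u=0}^{m-1}\big(\mathbb E\Theta_i^u+\tfrac12\big),\qquad\beta_i=\sum_{u=0}^{m-1}(1-q_i)^u.
$$

When $\mathcal E$ fails, the second half of the horizon contributes only $O(P)$ to the expected total age. Hence

$$
\lim_{P\to\infty}\frac{T\Delta_i(\pi_{\mathcal E};T)}{P^2}=\alpha_i+\mathbb E\big[\mathbf 1_{\mathcal E}(\alpha_i+\beta_i\Theta_i^m)\big]\le4m\min\{m,1/q_i\}.\tag{11}
$$

The $w$-weighted sum of these upper bounds is $4m^2W_j\sum_{j'}2^{-|j-j'|/2}\le24m^2W_j$. Put $V=\sum_ie_i(\alpha_i+\beta_i\Theta_i^m)$. Apply (4) with $\mathcal E=\{V>0\}$ and with its complement, and subtract. This gives

$$
\mathbb E|V|\le48\,\epsilon\,m^2W_j.\tag{12}
$$

Let a tilde denote an independent copy. For $i$ in group $j$, we have $\beta_i\ge m/2$, $\mathbb P(\Theta_i^m=m)\ge1/4$ and $\mathbb P(\Theta_i^m<m/2)\ge1/3$. Thus $\mathbb E|\Theta_i^m-\tilde\Theta_i^m|\ge m/12$. The terms of $V-\tilde V$ are independent and symmetric. Khintchine's inequality, conditional on their absolute values, and Jensen's inequality give

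$$
\mathbb E|V|\ge\tfrac12\mathbb E|V-\tilde V|\ge\frac{m^2}{84}\Big(\sum_{i\text{ in group }j}e_i^2\Big)^{1/2}.
$$

If at least half of group $j$ lay outside the panel, the last square root would be at least $W_j/\sqrt{2n}$. Then (12) would give $1/\sqrt{2n}\le4032\epsilon$, contradicting the choice of $n$. The panel therefore has more than $\kappa n/2$ monitors. $\blacksquare$

**Proof of Corollary 1:** When the panel's ACKs for a transmission arrive, $\hat\pi$ draws a fictitious reception vector from the conditional law of $Z_k$ given those ACKs. It passes this vector to a copy of $\pi$ and takes the actions of that copy.

The fictitious vectors are i.i.d. with the law of $Z_k$, and they agree with the true vectors on the panel. The actions and the panel ages thus have the same joint law under both policies, so $\Delta'(\hat\pi;T)=\Delta'(\pi;T)$. Both policies are causal, and applying (4) to each completes the proof. $\blacksquare$

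## Appendix C: Proof of Theorem 3

A $\delta$-sparsifier from Theorem 1 satisfies (6). It also has $\sum_iw_i'\lambda_i\le2L$, because it preserves the weight of each class. This gives the bound involving $\kappa$. For the other bound, we must sample from many classes at once, which requires two further lemmas.

Fix $\pi$ and $T$, and omit them from the notation. Let $y_i(t)=v_i(t)-v_0(t)$, and define

$$
K_{ij}=\frac1{\mathbb P(Z_{1,i}=1\text{ or }Z_{1,j}=1)},\qquad B_i=\frac{q_i}T\sum_{t<T}\mathbb E[a_r(t)v_0(t)y_i(t)],\qquad J_i=\Delta_i-\frac12-B_i.
$$

Note that $\max\{q_i,q_j\}\le1/K_{ij}\le q_i+q_j$. Let $\mathcal J$ be the set of positive vectors $J$ for which the matrix $\Gamma_{ij}=K_{ij}(J_i+J_j)$ is positive semidefinite. This set depends only on the channel.

**Lemma 4.** *For every causal policy and horizon, $J\in\mathcal J$. Moreover, for $0<\delta\le1$,*

$$
0\le\Delta_i-J_i\le\delta\Delta_i+2\Delta/\delta.\tag{13}
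$$

**Proof:** Put $v_i^-=v_i(t+1)-1$. By (1), conditional on the history and the actions in slot $t$, the mean of $v_i(t)v_j(t)-v_i^-v_j^-$ is

$$
a_r\big(v_0(q_iy_i+q_jy_j)+y_iy_j/K_{ij}\big).
$$

Also, $v_i(t+1)v_j(t+1)=v_i^-v_j^-+v_i(t+1)+v_j(t+1)-1$. Summing over $t<T$ gives

$$
T\,\Gamma_{ij}=K_{ij}\,\mathbb E[v_i(T)v_j(T)]+\sum_{t<T}\mathbb E[a_r(t)y_i(t)y_j(t)].\tag{14}
$$

We have $K_{ij}=\sum_{h\ge0}\big(\mathbb E[(1-Z_{1,i})(1-Z_{1,j})]\big)^h$. By the Schur product theorem, $K$ and both terms on the right of (14) are positive semidefinite. Taking $i=j$ shows that $J_i>0$ and $q_i\sum_{t<T}\mathbb E[a_ry_i^2]\le2TJ_i\le2T\Delta_i$.

Next, $TB_i$ is the expected sum of $v_0y_i$ over the receptions of monitor $i$ with $y_i>0$. These receptions carry distinct packets. A packet sent at age $v_0$ has contributed at least $v_0^2/2$ to $\sum_{t\le T}v_0(t)$, whose mean is at most $T\Delta$. The Cauchy–Schwarz inequality gives $B_i\le2\sqrt{\Delta_i\Delta}\le\delta\Delta_i+\Delta/\delta$. Since $\Delta\ge1$, (13) follows. $\blacksquare$

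**Lemma 5.** *Fix a monitor $d$. For $J\in\mathcal J$ and $q_i\le q_d$, put $g_i=q_iJ_i/(q_dJ_d)$. Then $g_i\le16$. If $I_1,\dots,I_n$ are i.i.d. on $\{i:q_i\le q_d\}$, then*

$$
\mathbb E\sup_{J\in\mathcal J}\Big|\frac1n\sum_rg_{I_r}-\mathbb Eg_{I_1}\Big|\le C\sqrt{\frac{\log(2n)}n}.
$$

**Proof:** The first claim follows from

$$
\Big(\frac{J_i}{2q_d}\Big)^2\le\Gamma_{id}^2\le\Gamma_{ii}\Gamma_{dd}=\frac{4J_iJ_d}{q_iq_d}.
$$

For the second, fix the draws and write $r$ for $I_r$ in subscripts. By symmetrization, it suffices to show that $R=\mathbb E\sup_J|\sum_r\sigma_rg_r|\le C\sqrt{n\log(2n)}$. Put

$$
\theta_r=\frac1{q_dK_{rd}}\in[1,2],\qquad k_{rr'}=\theta_r\theta_{r'}q_{r'}K_{rr'}\in[0,4].
$$

Let $\mathbf e_i$ be the $i$th unit vector, and set $x=\sum_r\sigma_r\theta_rq_r\mathbf e_{I_r}$. Then

$$
x^{\mathsf T}\Gamma\mathbf e_d=J_d\sum_r\sigma_r\Big(g_r+\frac{q_r}{q_d}\Big),\qquad x^{\mathsf T}\Gamma x=2q_dJ_d\sum_{r,r'}\sigma_r\sigma_{r'}g_rk_{rr'},\qquad\Gamma_{dd}=\frac{2J_d}{q_d}.
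$$

The inequality $(x^{\mathsf T}\Gamma\mathbf e_d)^2\le\Gamma_{dd}\,x^{\mathsf T}\Gamma x$ therefore implies

$$
\Big(\sum_r\sigma_rg_r\Big)^2\le2\Big(\sum_r\sigma_r\frac{q_r}{q_d}\Big)^2+8\sum_{r,r'}\sigma_r\sigma_{r'}g_rk_{rr'}.
$$

Take the supremum over $J$ and then the expectation. The first term and the diagonal terms together contribute at most $514n$. Apply decoupling and then contraction to the remaining terms. With $b_r=\sum_{r'\ne r}\sigma'_{r'}k_{rr'}$, which does not depend on $J$, we obtain

$$
R^2\le514n+32\,\mathbb E\sup_J\Big|\sum_r\sigma_rb_rg_r\Big|\le514n+32R\,\mathbb E\max_r|b_r|.
$$

Each $b_r$ is sub-Gaussian with variance proxy $16n$, so $\mathbb E\max_r|b_r|\le4\sqrt{2n\ln(2n)}$. Solving the quadratic inequality for $R$ completes the proof. $\blacksquare$

**Proof of Theorem 3:** Let $\pi$ be $\delta$-forced. Summing the drift in (1) gives $q_i\sum_{t\le T}\mathbb E[a_ry_i]\le T$. The transmission coin in slot $t$ is independent of $y_i(t)$. Hence

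$$
0\le\Delta_i-\frac1T\sum_{t\le T}\mathbb Ev_0(t)=\frac1T\sum_{t\le T}\mathbb Ey_i(t)\le\frac1{\delta q_if_r}.\tag{15}
$$

Put $\Lambda=\sum_iw_i/q_i$, so that $\Lambda/f_r\le L$. Let $n=\lceil C\delta^{-2}\log(1/\delta)\rceil$ with $C$ sufficiently large. We treat three groups of monitors.

*Fast monitors, $q_i>1/(\delta^2\Lambda)$.* Move all their weight to one of them. By (15), the error is at most $\delta L$.

*Intermediate monitors, $\delta^2/\Lambda\le q_i\le1/(\delta^2\Lambda)$.* They occupy $O(\log(1/\delta))$ classes. Apply the rule of Theorem 1 to the intermediate monitors of each class, with $n$ draws. The bound (10) holds for any subset of a class. Thus, with probability at least $19/20$, the error is at most $\delta\Delta$ for all policies and horizons.

*Slow monitors, $q_i<\delta^2/\Lambda$.* Sort them by decreasing $q_i$. Assign them consecutive intervals of lengths $w_i/q_i$, starting at $0$, and let $i(x)$ be the monitor covering $x$. Cut the occupied range at the points $\Lambda2^{-r}$, $1\le r\le\lceil2\log_2(1/\delta)\rceil$. Call the resulting nonempty segments $G_0,G_1,\dots$ from left to right. Then $|G_0|\le\delta^2\Lambda$ and $|G_h|\le2|G_{h-1}|$.

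Discard the weight carried by $G_0$. From each other segment $G_h$, draw $n$ uniform points $x$, and for each draw give monitor $i(x)$ the weight $q_{i(x)}|G_h|/n$. The slow monitors have total weight at most $\delta^2$ under both $w$ and $w'$. By (15), discarding $G_0$ causes an error of at most $\delta^2\Delta+\delta L$. By (13), replacing $\Delta_i$ with $J_i$ in the other segments, under both weight vectors, causes an error of at most $\delta(\Delta+\Delta')+4\delta\Delta$.

Let $d_h$ be the first monitor of $G_h$. Apply Lemma 5 with $d=d_h$, followed by McDiarmid's inequality and a union bound over the $O(\log(1/\delta))$ segments. With probability at least $19/20$, for every $h\ge1$ and $J\in\mathcal J$, sampling changes the weighted sum of the $J_i$ over $G_h$ by at most $(\delta/32)|G_h|q_{d_h}J_{d_h}$.

Every monitor in $G_{h-1}$ has success probability at least $q_{d_h}$. The first claim of Lemma 5 therefore gives

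$$
\sum_{h\ge1}|G_h|q_{d_h}J_{d_h}\le32\sum_{h\ge1}\int_{G_{h-1}}q_{i(x)}J_{i(x)}\,dx\le32\sum_iw_iJ_i\le32\Delta.
$$

So sampling the slow monitors causes an error of at most $\delta\Delta$.

Adding all errors gives $|\Delta'-\Delta|\le8\delta\Delta+\delta\Delta'+2\delta L$. Since $\Delta'\le\Delta+|\Delta'-\Delta|$ and $\delta\le1/2$, this implies (6). Moreover, $\sum_iw_i'\le1+\delta^2$ and $\sum_iw_i'/q_i\le3\Lambda$, so $\sum_iw_i'\lambda_i\le3L$. The panel has $O(n\log(1/\delta))$ members, and its construction does not involve the budgets. $\blacksquare$

## Appendix D: Proof of Theorem 4

**Proof:** We first show that $L\le4\Delta^*$, following the argument of [2, Theorem 1]. Let $D_i$ count the distinct new packets delivered to monitor $i$ in the first $T$ slots. Then $\mathbb ED_i\le T\min\{\nu_s(\pi;T),q_i\nu_r(\pi;T)\}$. The age consists of at most $D_i+1$ increasing ramps, so $\sum_{t\le T}v_i(t)\ge T^2/(2(D_i+1))$. By Jensen's inequality, every feasible policy satisfies

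$$
\liminf_{T\to\infty}\Delta_i(\pi;T)\ge\frac1{2\min\{f_s,q_if_r\}}\ge\frac{\lambda_i}4.
$$

Summing with the weights $w_i$ proves the claim.

Under a $\delta$-forced policy, look back from slot $t$ to the last forced transmission received by monitor $i$, and from there to the last forced sample. This shows that $v_i(t)$ is stochastically dominated by a sum of two geometric variables with means $1/(\delta q_if_r)$ and $1/(\delta f_s)$. Using $\lambda_i\le2/\eta$, we get

$$
\mathbb Ev_i(t)\le\frac{\lambda_i}\delta,\qquad\mathbb E(v_i(t)-H)^+\le\frac{\mathbb Ev_i(t)^2}{4H}\le\frac{\lambda_i^2}{2\delta^2H}\le\delta\lambda_i.\tag{16}
$$

The same bound on the mean applies to the $\frac12$-forced policy that never intends to act. That policy has rates $f_s/2$ and $f_r/2$ and age at most $2L$.

Let $\pi$ be feasible with finite age. At time $1$, select the policy just described with probability $2\delta$, and select $\pi$ otherwise. This mixture uses at most a fraction $1-\delta$ of each budget. Now superimpose the $\delta$-forcing coins, showing the mixture only the feedback from its own transmissions. Extra samples and transmissions cannot increase any age. We obtain a feasible $\delta$-forced policy $\tilde\pi$ with $\Delta(\tilde\pi)\le\Delta(\pi)+4\delta L$.

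Under any $\delta$-forced policy, the capped state evolves according to $P(\xi'|\xi,a)$. Any limit point of the expected state-action frequencies of $\tilde\pi$ is therefore feasible for (7). So the optimal value $\Delta_{\rm LP}$ of (7) is at most $\Delta'(\tilde\pi)$.

For each panel member, fix a panel reception pattern of positive probability in which that member receives. From any state, with positive probability, both coins are on for $M$ consecutive slots and these patterns occur in order. The resulting state does not depend on the starting state. Hence the chain under $\pi_\epsilon$ has a single recurrent class, and the LP solution is its stationary state-action law. The ergodic theorem gives both rate constraints, almost surely and in expectation. Together with (16), it also gives $\Delta'(\pi_\epsilon)\le\Delta_{\rm LP}+3\delta L$.

Applying (6) to both $\pi_\epsilon$ and $\tilde\pi$, we obtain

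$$
(1-18\delta)\Delta(\pi_\epsilon)\le(1+18\delta)\big(\Delta(\pi)+4\delta L\big)+39\delta L.
$$

Take the infimum over $\pi$ and use $L\le4\Delta^*$. For $\delta=c\epsilon$ with $c$ sufficiently small, this gives $\Delta(\pi_\epsilon)\le(1+\epsilon)\Delta^*$. $\blacksquare$

## Appendix E: Proof of Theorem 5

**Proof:** Let $N=2d$ and $\gamma=1/250$. Label the monitors $(j,+)$ and $(j,-)$ for $1\le j\le d$. With probability $1-\gamma$, a transmission is *clear*, and everyone receives it. Otherwise it is *split*: a uniform vector $\omega\in\{\pm1\}^d$ is drawn, and exactly the monitors $(j,\omega_j)$ lose the packet. Thus $q_i=1-\gamma/2$. Our converse uses only the transmission constraint, so we may assume that every transmission carries a fresh sample.

Clear transmissions divide time into cycles, each starting with all ages equal to one. Let $\omega^1,\omega^2,\dots$ be the vectors used by the successive split transmissions of a cycle. Stage $n\ge0$ begins after the $n$th split transmission and lasts $z_n\ge1$ slots, up to and including the next transmission. It is reached with probability $\gamma^n$, independently of the vectors $\omega^k$.

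Let $G_{l,n}$ be the fraction of monitors that lose all of the split transmissions $l+1,\dots,n$. In the $r$th slot of stage $n$, the mean age over the monitors is $r+\sum_{l<n}z_lG_{l,n}$. For a parameter $g\in[2.7,2.8]$, charge each slot its mean age minus $g+\frac12$. The expected charge of a cycle is

$$
\mathbb E\sum_{n\ge0}\gamma^n\Big(z_n\sum_{l<n}z_lG_{l,n}+\frac{z_n^2}2-gz_n\Big).\tag{17}
$$

Replacing each $z_n$ by $\min\{z_n,3\}$ does not increase the expression inside the expectation.

*Step 1: A tie between two schedules.* For a deterministic sequence $z$ with entries in $\{1,2,3\}$, let $\Phi_g(z)$ be (17) with $G_{l,n}$ replaced by its mean $2^{l-n}$. This function is jointly continuous in $(g,z)$ on a compact set. Its minimum over $z$ is negative, as $z\equiv1$ shows.

Write $m_n=\sum_{l<n}z_l2^{l-n}\in[0,3]$. Each undiscounted stage term lies in $[-4,6]$. Changing $z_n$ therefore changes the total of the later terms by at most $10\gamma^{n+1}/(1-\gamma)<\gamma^n/20$. Raising $z_n$ from $k$ to $k+1$ changes its own term by $\gamma^n(m_n+k+\frac12-g)$.

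It follows that every minimizer has $z_0=3$, so $m_1=3/2$. This forces $z_1=1$, so $m_2=5/4$, which in turn forces $z_2\in\{1,2\}$. At $g=2.7$ we must have $z_2=1$, and at $g=2.8$ we must have $z_2=2$.

For each of these two values of $z_2$, the set of $g$ at which some minimizer takes that value is closed and nonempty. The two sets cover $[2.7,2.8]$, so they intersect. Fix $g$ in the intersection. We then have minimizers $z'=(3,1,1,\dots)$ and $z''=(3,1,2,\dots)$ with a common value $\Phi^*<0$.

*Step 2: Full feedback exploits the tie.* Let $\rho=\langle\omega^1,\omega^2\rangle/d$. In each cycle, policy $\pi^\circ$ follows $z''$ if $\rho<0$ and follows $z'$ otherwise. This is causal because the two schedules agree before stage $2$.

Given $\omega^1$ and $\omega^2$, the mean of $G_{0,n}$ is $(1+\rho)2^{-n}$ for $n\ge2$. Every other $G_{l,n}$ has conditional mean $2^{l-n}$. Following either schedule $z$ thus has conditional charge

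$$
\Phi^*+\tfrac34\gamma^2\rho\,\alpha(z),\qquad\text{where }\ \alpha(z)=\sum_{n\ge2}(\gamma/2)^{n-2}z_n.
$$

We have $\alpha(z'')-\alpha(z')>2/3$. The variable $\rho$ is symmetric, and $\mathbb E|\rho|\ge1/\sqrt{3d}$. So the expected charge of a cycle under $\pi^\circ$ is

$$
\Phi^\circ\le\Phi^*-\frac{\gamma^2}{7\sqrt d}.\tag{18}
$$

Set $f_s=f_r=\nu_r(\pi^\circ)$, which lies in $[1/3,1]$. A cycle contains $1/(1-\gamma)$ transmissions on average. The renewal-reward theorem gives

$$
\Delta^*\le\Delta(\pi^\circ)=g+\tfrac12+(1-\gamma)f_r\Phi^\circ\le3.3.\tag{19}
$$

*Step 3: Short messages reveal little about the overlaps.* Consider a feasible $b$-bit policy with finite average age, and fix a horizon $T$. Let the policy transmit in every slot after $T$, so that all $z_n$ are bounded. Condition on the seed and on everything before a given cycle.

Let $\mathcal Y_n$ be the $\sigma$-field generated by the messages after the first $n$ split transmissions. It has at most $2^{nb}$ atoms and determines $z_0,\dots,z_n$. Put

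$$
e_{l,n}=\mathbb E\big|\mathbb E[G_{l,n}|\mathcal Y_n]-2^{l-n}\big|,\qquad e_{l,l}=0.
$$

Let $U_j$ be the indicator that $(j,+)$ loses transmissions $l+1,\dots,n$, minus the same indicator for $(j,-)$. Then

$$
G_{l,n+1}=\frac12G_{l,n}+\frac{\langle U,\omega^{n+1}\rangle}{4d}.\tag{20}
$$

The $U_j$ are independent, symmetric and bounded by one, so $\mathbb Ee^{\langle x,U\rangle}\le e^{\|x\|_2^2/2}$ for all $x$. Let $h=\mathbb E[U|\mathcal Y_n]$. On an atom of probability $p$, Jensen's inequality gives $e^{\langle x,h\rangle}\le e^{\|x\|_2^2/2}/p$. Taking $x=h$ yields $\|h\|_2^2\le2\ln(1/p)$. Averaging over the atoms gives $\mathbb E\|h\|_2^2\le2nb\ln2$.

The next message is a function of the earlier messages and $\omega^{n+1}$, which is independent of the earlier vectors. Condition (20) on $(\mathcal Y_n,\omega^{n+1})$ and apply Jensen's inequality. We obtain

$$
e_{l,n+1}\le\frac{e_{l,n}}2+\frac{\mathbb E|\langle h,\omega^{n+1}\rangle|}{4d}\le\frac{e_{l,n}}2+\frac{\sqrt{2nb\ln2}}{4d}.
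$$

By induction, $e_{l,n}\le\sqrt{nb}/d$. Now cap each $z_n$ at $3$ in (17), and condition the $n$th term on $\mathcal Y_n$. The expected charge of the cycle is at least

$$
\Phi^*-9\sum_{n\ge1}\gamma^n\sum_{l<n}e_{l,n}\ge\Phi^*-\frac{\sqrt b}d.\tag{21}
$$

*Step 4: Long-run averages.* The expected number of cycles that start by slot $T$ is at most $1+(1-\gamma)T\nu_r(\pi;T)$. Since ages rise by at most one per slot, $\mathbb Ev_i(T)^2\le2T\Delta_i(\pi;T)=O(T)$. The last cycle ends within a geometric number of slots after $T$, so its expected charge after $T$ is at most $O(\sqrt T)$. The right side of (21) is negative. Summing over the cycles and letting $T\to\infty$ therefore gives

$$
\Delta(\pi)\ge g+\tfrac12+(1-\gamma)f_r\Big(\Phi^*-\frac{\sqrt b}d\Big).
$$

If $b\le\gamma^4d/196$, comparison with (18) and (19) yields

$$
\Delta(\pi)\ge\Delta(\pi^\circ)+\frac{\gamma^2}{43\sqrt d}\ge\Big(1+\frac{\gamma^2}{142\sqrt d}\Big)\Delta^*.
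$$

Since $N=2d$, the theorem follows. $\blacksquare$

## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[2] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547.

[3] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, vol. 18, no. 3, 2019.

[4] J. Gong, J. Zhu, X. Chen, and X. Ma, "Sleep, sense or transmit: Energy-age tradeoff for status update with two-threshold optimal policy," *IEEE Trans. Wireless Commun.*, vol. 21, no. 3, 2022.

[5] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback," arXiv:2611.36546.

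[6] J. Zhong, E. Soljanin, and R. D. Yates, "Status updates through multicast networks," arXiv:1709.02427.

[7] J. Zhong, R. D. Yates, and E. Soljanin, "Multicast with prioritized delivery: How fresh is your data?" arXiv:1808.05738.

[8] B. Buyukates, A. Soysal, and S. Ulukus, "Age of information in multicast networks with multiple update streams," arXiv:1904.11481.

[9] J. Li, Y. Zhou, and H. Chen, "On the age of information for multicast transmission with hard deadlines in IoT systems," arXiv:2002.02125.

[10] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Adaptive age of information optimization in rateless coding-based multicast-enabled sensor networks," arXiv:2611.08970.

[11] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141.

[12] A. Munari and L. Badia, "The role of feedback in AoI optimization under limited transmission opportunities," arXiv:2208.14128.

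[13] Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang, "Age of information for constrained scheduling with imperfect feedback," arXiv:2512.02332.

[14] J. Kuri and S. K. Kasera, "Reliable multicast in multi-access wireless LANs," *Wireless Networks*, vol. 7, 2001.

[15] Y. Bejerano et al., "Scalable WiFi multicast services for very large groups," in *IEEE ICNP*, 2013.

[16] A. A. Benczúr and D. R. Karger, "Approximating s-t minimum cuts in $\tilde O(n^2)$ time," in *ACM STOC*, 1996.

[17] M. Langberg and L. J. Schulman, "Universal $\epsilon$-approximators for integrals," in *ACM-SIAM SODA*, 2010.

[18] D. Bertsimas, I. C. Paschalidis, and J. N. Tsitsiklis, "Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance," *Ann. Appl. Probab.*, vol. 4, no. 1, 1994.

[19] P. Indyk and D. Woodruff, "Tight lower bounds for the distinct elements problem," in *IEEE FOCS*, 2003.

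[20] T. S. Jayram, R. Kumar, and D. Sivakumar, "The one-way communication complexity of Hamming distance," *Theory of Computing*, vol. 4, 2008.

[21] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[23] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, ch. 8. Birkhäuser, 2013.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.
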